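# Decremental Linear Programming Feasibility in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $n$ linear inequalities in $d$ variables, which are deleted online, and we must detect when those remaining become feasible. For normalized inequalities over the cube $[-1,1]^d$, with the final point allowed to violate them by $\delta$, we do this with high probability in a total of $\tilde O(ndL+(dL)^{O(1)})$ real arithmetic operations, where $L=O(\log(d/\delta))$. When $n$ exceeds a fixed polynomial in $d$ and $L$, an entire sequence of deletions therefore costs about as much as solving one static dense system. For fixed $d$ we give an exact deterministic algorithm with total time $O(n)$, which also maintains a proof of infeasibility. Under the orthogonal vectors hypothesis, the first bound cannot be extended to mixed insertions and deletions, to worst case updates, or to maintaining an optimum with high accuracy.

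## 1 Introduction

A dynamic linear program is one whose constraints change over time. Eppstein [14] studied such programs in three dimensions, and closed by asking what can be done in higher dimensions. Updates and queries are now known to take polylogarithmic time in two and three dimensions [7, 18]. For fixed $d\ge4$, the data structure of Agarwal and Matoušek [1] takes time $O(n^{1-2/(\lfloor d/2\rfloor+1)+\epsilon})$ per operation. As $d$ grows, this approaches the linear cost of solving each program from the beginning [17]. The obstacle is that these structures can answer arbitrary point-in-polytope queries.

We show that a basic dynamic problem avoids this obstacle in every dimension. Constraints are deleted one at a time, and we must notice when the system becomes feasible. One constraint may be a bound on an objective function, so the problem includes noticing when the optimum reaches a given threshold. The difficulty is that a minimal proof of infeasibility consists of at most $d+1$ constraints, and every deletion may destroy the proof we are holding.

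In unbounded dimension, the closest earlier results concern special classes of programs. Bhattacharya, Kiss and Saranurak [3] maintain $(1+\epsilon)$-approximations to packing and covering programs under monotone updates, in time polynomial in $1/\epsilon$. Van den Brand et al. [5] solve the threshold problem for minimum cost flow under edge deletions, in almost linear total time. We allow arbitrary constraints, with a logarithmic dependence on the accuracy in the leading term. Our benchmark is the static algorithm of van den Brand, Lee, Sidford and Song [6], which takes time $\tilde O((nd+d^3)\log(1/\delta))$.

### 1.1 New Results

Each upper bound below covers preprocessing and all deletions. Deletions may depend on earlier answers. We count real arithmetic operations, and the randomized results hold with high probability.

- For normalized constraints over the cube, we detect feasibility with tolerance $\delta$ in randomized time $\tilde O(ndL+(dL)^{O(1)})$, where $L=O(\log(d/\delta))$. This is our main result (theorem 3). For large $n$, the time per constraint is within a factor $\tilde O(L)$ of the time to read its $d$ coefficients. The leading term matches the static bound [6]; our additive term is larger.

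- For fixed $d$, we detect feasibility exactly, in deterministic time $O(n)$. Until then we maintain an infeasible set of at most $d+1$ remaining constraints (theorem 2). This is optimal.

- For any $d$, with $Z\ge n$ nonzero rational coefficients of at most $L$ bits each, we detect feasibility exactly in randomized time $\tilde O(Zd+(dL)^{O(1)})$ (theorem 1).

- In the setting of the main result, we maintain the optimum of a fixed normalized objective to additive error $\gamma\ge6\delta$, at $O(1/\gamma)$ times the cost (corollary 3). Under the orthogonal vectors hypothesis, the exponent of $1/\gamma$ cannot be reduced, and both amortization and the exclusion of insertions are necessary (theorem 4).

## 2 Preliminaries

The constraints are $\alpha_i\cdot y\le\beta_i$, for $y$ in a domain $Y$. A constraint is *live* until it is deleted. A *monitor* is an algorithm that, initially and after each deletion, either correctly reports that no point of $Y$ satisfies the live constraints, or outputs a point of $Y$ and stops. We consider two kinds.

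- For an *exact* monitor, $Y=\mathbf R^d$ and the point must satisfy all live constraints. Here $L$ bounds the bit length of the coefficients, except in section 4, where they are arbitrary reals.
- For a monitor with *tolerance* $\delta\le1/2$, we have $Y=[-1,1]^d$ and $\|(\alpha_i,\beta_i)\|\le1$. The point must be *$\delta$-feasible*, meaning that $\alpha_i\cdot y\le\beta_i+\delta$ for all live $i$. Here $L=\ln(3(d+1)/\delta)$.

Norms are Euclidean unless marked otherwise. Our randomized algorithms may take square roots and exponentials, and draw uniform and Gaussian variables, at unit cost.

Let $\lambda$ be a sufficiently large constant multiple of $\log(2ndL)$. The notation $\tilde O$ hides powers of $\lambda$. Each randomized subroutine below fails with probability $2^{-\Omega(\lambda)}$ per use. In the absence of failures, the number of uses is bounded by a fixed polynomial in $n$, $d$, $L$ and $\lambda$. So with high probability nothing fails, and we assume this in our analyses.

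**Lemma 1.** *Let $C\subseteq\mathbf R^d$ be closed and convex, let $V$ be a finite set of constraints, and let $P$ be the set of points of $C$ satisfying $V$. If $P$ is empty, there are at most $d+1$ members of $V$ such that every point of $C$ violates one of them. Otherwise let $y^*$ be the point of least norm in $P$. Then there are at most $d$ members of $V$ such that every $y\in C$ with $y\ne y^*$ and $\|y\|\le\|y^*\|$ violates one of them.*

**Proof:** The first claim follows from Helly's theorem. For the second, apply that theorem to $V$ and the convex set $C'=\{y\in C:\|y\|<\|y^*\|\}$. Any subfamily with empty intersection includes $C'$, so at most $d$ constraints exclude all of $C'$. If $y$ satisfied them, so would $(y+y^*)/2$, which lies in $C'$. □

Suppose the live constraints have positive weights, with sum $W$. We keep partial sums in a balanced tree, so that we can change a weight, or draw a constraint with probability proportional to its weight, in time $O(\log n)$. Given $\epsilon\le1/2$, call a point of $Y$ *light* if the constraints it violates have total weight at most $\epsilon W$.

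**Lemma 2.** *There are a number $q=O((d\log(1/\epsilon)+\lambda)/\epsilon)$ and a randomized test that either finds a light point, or determines that every point of $Y$ violates weight more than $W/(2q)$. For coefficients of $O(L)$ bits, its time is polynomial in $q$ and $L$. A light point found by the test has least norm among the points of $Y$ satisfying some subset of the live constraints.*

**Proof:** We take $\lambda$ independent samples, each of $q$ weighted draws. For each sample we find the point of least norm in $Y$ satisfying it, if there is one, by convex quadratic programming [15].

The sets of constraints violated by single points form a set system of VC-dimension at most $d+1$. By the $\epsilon$-net theorem [4], except with probability $2^{-\lambda}$, every point satisfying a given sample is light. This handles the case in which some sample is feasible. If some point violates weight at most $W/(2q)$, it satisfies each sample with probability at least $1/2$. The probability that all samples are infeasible is then at most $2^{-\lambda}$. □

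After the second outcome we may *wait*. This means that we process deletions, reporting infeasibility, until the weight deleted since the test exceeds $W/(2q)$. The deletion that crosses this bound is not answered until the algorithm stops or begins another wait.

## 3 Reweighting

We begin with a simple exact monitor, based on Clarkson's reweighting algorithm [10]. Its analysis follows a certificate that survives the deletions, as does congestion balancing in graphs [2].

All weights are initially one, and $\epsilon=1/(2d+2)$. We repeatedly apply lemma 2. If it finds no light point, we wait. If it finds one, we compare that point with every live constraint. We output the point if it violates none of them, and otherwise double the weights of those it violates.

**Theorem 1.** *For a system with $Z\ge n$ nonzero rational coefficients of at most $L$ bits each, there is a randomized exact monitor that, with high probability, is correct and takes total time $\tilde O(Zd+(dL)^{O(1)})$.*

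**Proof:** Consider the first $k$ doubling steps, and suppose the system is still infeasible at the last of them. By lemma 1, some set of at most $d+1$ constraints is live and infeasible at that time. These constraints were also live earlier, so each of the $k$ steps doubled one of their weights. Each step multiplies $W$ by at most $1+\epsilon$, and deletions only reduce $W$. Therefore
$$2^{k/(d+1)}\le n(1+\epsilon)^k .$$
It follows that $k=O(d\log n)$ and $W=n^{O(1)}$.

Once the system is feasible there are no more waits. Each light point has norm at most that of the optimum $y^*$ of lemma 1. If it causes a doubling, it violates one of the at most $d$ constraints given by that lemma. The same calculation allows $O(d\log n)$ further doublings.

Each doubling takes time $O(Z)$. Together they increase $\ln W$ by $O(\log n)$, while each completed wait decreases it by at least $1/(2q)$. Since $W\ge1$ while any constraint is live, there are $O(q\log n)$ waits. □

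This algorithm reads the input $O(d\log n)$ times. In the next section we remove the logarithm when $d$ is fixed. In sections 5 and 6 we remove the factor of $d$, for monitors with a tolerance.

## 4 Fixed Dimension

Our deterministic algorithm is based on the recursive form of Clarkson's algorithm, which was derandomized by Chazelle and Matoušek [9]. An adversary can quickly delete any small sample. We therefore replace the sample by a convex region that changes only a constant number of times.

Let $r=(d+1)(2d+1)^3$. For a set $V$ of constraints, $|V|$ denotes its size when it is created.

**Lemma 3.** *For fixed $d$ and a nonempty set $V$ undergoing deletions, we can maintain in total time $O(|V|)$ a closed convex polyhedron $K$ of constant complexity, and a set $N$ of $O(1)$ live members of $V$, with the following properties.*

*(a) Every point satisfying $N$ lies in $K$.*

*(b) Every point of $K$ violates at most $(d+1)|V|/r$ live members of $V$.*

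*(c) $K$ only grows, and changes $O(1)$ times.*

**Proof:** In time $O(|V|)$ we can cover $\mathbf R^d$ by $O(1)$ possibly unbounded simplices, the interior of each being crossed by at most $|V|/r$ of the bounding hyperplanes [8]. Call the relatively open faces of these simplices, of all dimensions, *cells*. A constraint *blocks* a cell if it is violated throughout the cell. For each cell we keep a linked list of its live blockers. We let $N$ contain the first member of each nonempty list, and let $K$ be the closed convex hull of the cells whose lists are empty. Properties (a) and (c), and the time bound, follow at once.

Suppose a live constraint is violated at a point of an unblocked cell. It is satisfied elsewhere in the cell. Since the cell is relatively open, it is strictly satisfied somewhere in the cell. Its hyperplane therefore crosses the interior of the simplex, and there are at most $|V|/r$ such constraints.

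A point in the convex hull of the unblocked cells is a convex combination of $d+1$ points of those cells, and it violates only constraints violated by one of them. Violation is an open condition, so the resulting bound also holds on the closure. This proves (b). □

We call this structure a *filter*. We keep a stack of filters for sets $V_0\supseteq V_1\supseteq\dots\supseteq V_h$, with polyhedra $K_0,\dots,K_h$, and we treat $V_{h+1}$ as empty. Initially $h=0$ and $V_0$ contains all constraints. We repeat the following.

> **if** $K_0\cap\dots\cap K_h$ is empty **then begin**
> &emsp;choose at most $d+1$ of these polyhedra with empty intersection
> &emsp;process deletions until some $K_j$ changes
> **end else begin**
> &emsp;let $y$ be the point of least norm in $K_0\cap\dots\cap K_h$
> &emsp;scan $V_h,V_{h-1},\dots$ for the first $V_j$ with a live member violated by $y$
> &emsp;**if** there is none **then** output $y$ and stop
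> &emsp;let $V'$ contain the live members of $V_{j+1}$, and the live members of $V_j$ violated by $y$
> &emsp;discard filters $j+1,\dots,h$, and push a filter for $V'$
> **end**

We call the new filter a *child* of the filter for $V_j$.

**Lemma 4.** *Each filter has at most $2d+1$ children.*

**Proof:** Fix a filter, with set $V_j$. During its lifetime the filters preceding it are not replaced, so $C=K_0\cap\dots\cap K_{j-1}$ only grows. (For $j=0$, let $C=\mathbf R^d$.) The set $P$ of points in $C$ satisfying the live members of $V_j$ also only grows.

Each child is created by some point $y\in C$. That point satisfies the live members of the previous child. These include every member of $V_j$ that is still live and was violated by the point creating an earlier child. Thus no constraint of $V_j$ is violated, while live, by two of these points.

Consider any time at which a child is created and $P$ is empty. Lemma 1 gives at most $d+1$ live constraints that exclude all of the current $C$. Every point that has created a child so far violates one of them. So at most $d+1$ children are created while $P$ is empty.

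Now suppose $P$ is nonempty. By property (a), $P\subseteq K_0\cap\dots\cap K_h$. So no further deletion is processed during the lifetime of our filter, and $C$ and $P$ stay fixed. Each point creating a child has norm at most that of the least norm point of $P$, and differs from that point. By the second part of lemma 1 there are at most $d$ more children. □

**Theorem 2.** *For fixed $d$ and arbitrary real coefficients, there is a deterministic exact monitor with total time $O(n)$. With each report of infeasibility it supplies an infeasible set of at most $d+1$ live constraints.*

**Proof:** A point that is output has been checked against $V_0$. While deletions are being processed, the sets $N$ of the chosen filters form an infeasible system of constant size, by property (a). We extract at most $d+1$ infeasible constraints from it in constant time per deletion.

Let $b=2d+1$. By property (b) and lemma 4, a child of $V$ has size at most $b(d+1)|V|/r=|V|/b^2$. So at most $b^j$ filters ever occupy position $j$, and each has size between $1$ and $n/b^{2j}$. There are therefore $O(\sqrt n)$ filters, of total size $O(n)$, and by lemma 3 they are maintained in time $O(n)$.

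By property (c) the loop is executed $O(\sqrt n)$ times. Each execution solves a problem with $O(\log n)$ constraints, which takes polylogarithmic time even by brute force. A scan that ends at $V_j$ takes time $O(|V_j|)$, and at most $b+1$ scans end at any one filter. □

**Corollary 1.** *For fixed $d$, given $n$ points in $\mathbf R^d$ undergoing deletions, we can maintain at most $d+1$ of them whose convex hull contains the origin, for as long as such points exist, in deterministic total time $O(n)$.*

**Proof:** A set of constraints $p\cdot y\ge1$ is infeasible exactly when the origin lies in the convex hull of the corresponding points $p$. □

## 5 Tracking Slacks

To save a factor of $d$, we must follow the values of $n$ linear functions at a moving point without evaluating all of them at each step. The method of this section, which searches for large changes over windows of length $2^j$, is that of van den Brand et al. [6]. Trees of sketches are also used by Dong, Lee and Ye [12]. We prove the form that we need.

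**Lemma 5.** *We can maintain vectors $b_1,\dots,b_n\in\mathbf R^k$, in time $\tilde O(k)$ for each vector initialized or changed, so that for a query $h$ we find $\{i:|b_i\cdot h|\ge1\}$ in time*
$$\tilde O\Big(k+k\sum_i\min\{1,(b_i\cdot h)^2\}\Big).$$
*Changes and queries may depend on earlier answers.*

**Proof:** We place the indices at the leaves of a balanced binary tree, and give each an independent standard Gaussian vector $g_i$ of dimension $\Theta(\lambda)$. Each node stores the matrix $\sum g_ib_i^T$, summed over its leaves. Multiplying this matrix by $h$ gives independent Gaussians of variance $\sum(b_i\cdot h)^2$. Their mean square estimates that sum within a factor of two, except with probability $2^{-\Omega(\lambda)}$.

We search from the root, expanding the nodes whose estimate is at least $1/2$, and test each leaf that we reach directly. This finds every required index. At an expanded node $\sum\min\{1,(b_i\cdot h)^2\}\ge1/4$, which bounds the number of expanded nodes on each level.

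Correct answers do not depend on the $g_i$. So it suffices to bound the probability of failure on the sequence of operations generated by correct answers, and that sequence is independent of the $g_i$. □

Now let $a_1,\dots,a_n\in\mathbf R^k$ be subject to deletions. Let $k\times m$ matrices $X_0,X_1,\dots,X_T$ arrive one at a time, each possibly depending on our earlier outputs. Here $k$, $m$ and $T$ are polynomial in $d$, $L$ and $\lambda$. Write $\nu_i(t)=\|X_t^Ta_i\|$. We assume that these numbers are positive for live $i$, and that whenever $t<t'$ and $i$ is live at time $t'$,
$$\|(X_{t'}-X_t)^Ta_i\|^2\le|\nu_i(t')^2-\nu_i(t)^2|.\tag{1}$$
The *variation* $\Gamma$ is the sum of $|\ln(\nu_i(t)/\nu_i(t-1))|$, over all $t\ge1$ and all $i$ live at time $t$. Let $\eta=1/(20\lambda)$.

**Lemma 6.** *Under these assumptions, we can maintain explicit estimates $\tilde\nu_i$ within a factor $e^{\eta}$ of $\nu_i(t)$, for all live $i$, in total time $\tilde O(k(n+\Gamma+mT))$.*

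**Proof:** When $X_t$ arrives, we multiply it on the right by a new Gaussian matrix with $\Theta(\lambda/\eta^2)$ columns. Using the product we can *refresh* any one estimate, to within a factor $e^{\eta/2}$, in time $\tilde O(k)$. At time zero we refresh them all.

A *window* is an interval $[t,t']$ of length $2^j$ whose endpoints are multiples of $2^j$. For each $j\le\log_2T$ we keep one copy of the structure of lemma 5. It holds the vectors $b_i=a_i/\tilde\nu_i$, using the estimates from the start of its current window. The vectors of deleted indices are set to zero immediately.

Let $\theta=\eta/(8\log_2(2T))$. At the end of a window we put $\Delta=X_{t'}-X_t$ and make $\lambda$ queries $h=(4/\theta)\Delta g$, with new standard Gaussian vectors $g$. We refresh every index reported. When all windows ending at $t'$ have been processed, we bring their structures up to date.

The value $b_i\cdot h$ is Gaussian, with standard deviation $\sigma_i=4\|\Delta^Ta_i\|/(\theta\tilde\nu_i)$. If $\|\Delta^Ta_i\|\ge\theta\nu_i(t)$ then $\sigma_i\ge2$, so each query reports $i$ with probability more than $1/2$. We may therefore assume that, when $i$ is not reported, $\ln\nu_i$ changes by at most $2\theta$ over the window. The interval since the last refresh of $i$ is a union of at most $2\log_2(2T)$ windows, none of which reported $i$. The accumulated change is at most $\eta/2$, so the estimates are correct.

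For the time bound, we may assume that $(b_i\cdot h)^2=O(\lambda\sigma_i^2)$. By (1) and the inequality $\min\{1,|\rho^2-1|\}\le4|\ln\rho|$,
$$\min\{1,(b_i\cdot h)^2\}=\tilde O\big(|\ln(\nu_i(t')/\nu_i(t))|\big).$$
Windows of a given length do not overlap. So the queries take total time $\tilde O(k(T+\Gamma))$ and cause $\tilde O(\Gamma)$ refreshes. Each refresh or deletion changes $O(\log T)$ stored vectors. The matrix products take total time $\tilde O(kmT)$. □

## 6 Nearly Linear Time

The light points of section 3 may be unrelated to each other, so lemma 6 does not help in checking them. We therefore never check them. Instead we accumulate a positive combination of light points, in steps so short that every slack stays positive. Few slacks decrease in any step, and this bounds the variation. The safe step length is controlled by an ellipsoid that only grows.

The rank-one growth of the ellipsoid resembles rescaling methods [11, 13]. The use of a determinant together with a logarithmic barrier of total weight about $d$ follows the weighted interior point methods of [6, 16]. Unlike those methods, ours does not stay near a central path, so a deletion leaves nothing to repair. As in [5], a deletion simply removes a term from a potential function.

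Let $D=d+1$ and $a_i=(-\alpha_i,\beta_i)$, so that constraint $i$ reads $a_i\cdot(y,1)\ge0$. We discard zero vectors and scale the others to unit length. We then round their coefficients to $O(L)$ bits, raising $\beta_i$ slightly, so that $a_i\cdot(y,1)$ increases by between $0$ and $\delta/2$ throughout the cube. A monitor with tolerance $\delta/2$ for the new constraints is a monitor for the old ones. After renaming $\delta$, we may thus assume that the coefficients have $O(L)$ bits and that $1/2\le\|a_i\|\le2$. We also include among the $n$ constraints the $2d$ faces of the cube, $a=(\pm e_j,1)$, which are never deleted.

The state is a vector $x\in\mathbf R^D$ and a positive definite $D\times D$ matrix $Q$. With $\omega=D/n$, we define the *slack*, *load* and *weight* of a live constraint by
$$s_i=1+a_i\cdot x,\qquad \ell_i=\frac{a_i^TQa_i}{s_i^2},\qquad w_i=\omega e^{\ell_i}.$$
With sums taken over live constraints, let
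$$W=\sum w_i,\qquad H=\sum\frac{w_i}{s_i^2}\,a_ia_i^T,\qquad F=-\ln\det Q+\omega\sum\big(e^{\ell_i}+L-\ln s_i\big).$$

A state is *good* if $F\le56DL$ and $0<s_i\le e^L$ for all live $i$. The initial state, $x=0$ and $Q=I$, is good because $\ell_i\le4$ and $L\ge1$. In a good state every summand of $F$ is positive, so deletions decrease $F$ and preserve goodness. Let $U=D(58L+\ln\lambda)$.

**Lemma 7.** *In a good state, every load is at most $\lambda$, $W\le U$, and $F\ge56DL-U$.*

**Proof:** Let $\ell$ be the largest load. Adding $a^TQa$ over two opposite faces of the cube gives $2(Q_{jj}+Q_{DD})\le2\ell e^{2L}$. By Hadamard's inequality, $\ln\det Q\le D(2L+\ln\ell)$. Hence
$$\omega e^\ell\le W\le F+\ln\det Q\le D(58L+\ln\ell).$$
Thus $e^\ell\le n(58L+\ln\ell)$. This gives $\ell=O(\log(nL))$, and so $\ell\le\lambda$. The bound on $W$ follows, and $F\ge-\ln\det Q\ge56DL-U$. □

The algorithm works with estimates. We apply lemma 6 to the numbers $s_i$ and $(a_i^TQa_i)^{1/2}$; its assumptions are verified in lemma 9. The resulting estimate of a load has error at most $\lambda(e^{4\eta}-1)\le1/4$. So the estimates $\tilde w_i$ and $\tilde w_i/\tilde s_i^2$ are within a factor of two of their true values. Defining $\tilde W$ and $\tilde H$ from the estimates, we have $\tilde W\le2U$ and $H/2\preceq\tilde H\preceq2H$.

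We cannot afford to maintain $\tilde H$. Instead we draw constraints with probabilities $\tilde w_i/\tilde W$, and let $\hat H$ be the average of the matrices $\tilde Wa_ia_i^T/\tilde s_i^2$. Its expectation is $\tilde H$. When multiplied on both sides by $Q^{1/2}$, each sampled matrix has entries of absolute value at most $4U\lambda$. By Hoeffding's inequality, $O(D^2U^2\lambda^3)$ draws make the error in each entry of the transformed average at most $1/(100D)$. Then
$$|v^T(\hat H-\tilde H)v|\le v^TQ^{-1}v/100\quad\text{for all }v.\tag{2}$$

Let $\epsilon=1/(2000\lambda^2U)$. The monitor is as follows.

> **while** $x_D<1/\delta$ **do begin**
> &emsp;compute $\hat H$
> &emsp;**if** $\hat H-Q^{-1}/10$ is not positive semidefinite **then begin**
> &emsp;&emsp;find $v$ with $v^TQ^{-1}v=1$ and $v^T\hat Hv<1/10$
> &emsp;&emsp;*stretch:* $Q\leftarrow Q+vv^T/\lambda$
> &emsp;**end else if** lemma 2, with weights $\tilde w_i$, finds a light point $y$ **then begin**
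> &emsp;&emsp;let $z$ be the positive multiple of $(y,1)$ with $z^T\hat Hz=1/(1000\lambda^3)$
> &emsp;&emsp;*advance:* $x\leftarrow x+z$
> &emsp;**end else** wait
> **end**
> output $(x_1,\dots,x_d)/x_D$

Symmetric Gaussian elimination performs the first test and finds $v$. We call stretches and advances *steps*.

**Lemma 8.** *A step from a good state keeps all live slacks positive, and decreases $F$ by at least $1/(1000\lambda^2)$. The constraints whose slacks decrease have total weight at most $1/(500\lambda^2)$ before the step.*

**Proof:** A stretch changes no slack. It increases $\ln\det Q$ by $\ln(1+1/\lambda)\ge3/(4\lambda)$, and it increases $\ell_i$ by $\zeta_i=(a_i\cdot v)^2/(\lambda s_i^2)$. By the Cauchy–Schwarz inequality, $\zeta_i\le\ell_i/\lambda\le1$, so $e^{\zeta_i}-1\le2\zeta_i$. By (2), $v^THv\le2(1/10+1/100)<1/4$. Hence $W$ increases by at most
$$2\sum w_i\zeta_i=2v^THv/\lambda\le1/(2\lambda),$$
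and $F$ decreases by at least $1/(4\lambda)$.

An advance multiplies $s_i$ by $1+u_i$, where $u_i=a_i\cdot z/s_i$. In this case $Q^{-1}\preceq10\hat H$, so
$$u_i^2\le\ell_i\,z^TQ^{-1}z\le1/(100\lambda^2).$$
Thus $|u_i|\le1/(10\lambda)$, and the slacks stay positive. By (2),
$$\sum w_iu_i^2=z^THz\ge\tfrac12\cdot\tfrac9{10}\,z^T\hat Hz\ge\frac1{2500\lambda^3}.$$
Together these bounds give $\sum w_i|u_i|\ge1/(250\lambda^2)$.

We have $u_i<0$ exactly when $y$ violates constraint $i$. Since $y$ is light, these constraints have true weight at most $2\epsilon\tilde W\le4\epsilon U=1/(500\lambda^2)$.

Up to an additive constant, the contribution of constraint $i$ to $F$ after the advance is $\phi_i(u_i)$, where
$$\phi_i(u)=\omega\big(e^{\ell_i/(1+u)^2}-\ln(1+u)\big),\qquad
-\phi_i'(u)=\omega\Big(\frac{2\ell_i\,e^{\ell_i/(1+u)^2}}{(1+u)^3}+\frac1{1+u}\Big).$$
For $|u|\le1/(10\lambda)\le1/20$, the exponent differs from $\ell_i$ by at most $1/4$, and $-\phi_i'(u)$ is within a factor $3/2$ of $\omega(2\ell_ie^{\ell_i}+1)$. For $0\le\ell\le\lambda$ we have $e^\ell\le2\ell e^\ell+1\le(2\lambda+1)e^\ell$. So $w_i/2\le-\phi_i'(u)\le4\lambda w_i$. The decrease in $F$ is therefore at least
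$$\frac12\sum w_i|u_i|-5\lambda\sum_{u_i<0}w_i|u_i|\ \ge\ \frac1{500\lambda^2}-\frac12\cdot\frac1{500\lambda^2}=\frac1{1000\lambda^2}.\qquad\square$$

**Lemma 9.** *All states before termination are good, and at most $T=\lceil1000\lambda^2U\rceil$ steps precede the last. Over these steps, the numbers $s_i$ and the numbers $(a_i^TQa_i)^{1/2}$ each satisfy the assumptions of lemma 6, with $k\le D+1$, $m\le D+T$ and $\Gamma=\tilde O(nL)$.*

**Proof:** The vector $x$ is a nonnegative combination of vectors $(y,1)$ with $y$ in the cube. So while $x_D<1/\delta$, we have $s_i\le1+2\sqrt D/\delta\le e^L$. Goodness now follows by induction from lemma 8. By lemma 7, $F$ can decrease by at most $U$ among good states, which bounds the number of steps.

For the slacks, we use the vectors $(a_i,1)$ and the single column $X_t=(x,1)$. Condition (1) holds because $(s'-s)^2\le|s'^2-s^2|$ for positive $s$ and $s'$. Every weight is at least $\omega$, so by lemma 8 at most $1/(500\lambda^2\omega)$ slacks decrease in a step. In each case $\ln s_i$ decreases by less than one. The sum of all these decreases is $O(U/\omega)=\tilde O(nL)$. Each $\ln s_i$ starts at zero and is at most $L$, so the sum of the increases exceeds the sum of the decreases by at most $nL$.

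For the other family, the columns of $X_t$ are those of the identity matrix, followed by the vectors $v/\sqrt\lambda$ from the stretches so far, followed by zeros. Then $X_tX_t^T=Q$, and (1) holds with equality. Each $a_i^TQa_i$ is nondecreasing, starts at $1/4$ or more, and is at most $\lambda e^{2L}$ while $i$ is live. So the variation is again $\tilde O(nL)$. □

**Theorem 3.** *For $n$ constraints of norm at most one over $[-1,1]^d$, there is a randomized monitor with tolerance $\delta$ that, with high probability, is correct and takes total time $\tilde O(ndL+(dL)^{O(1)})$, where $L=O(\log(d/\delta))$.*

**Proof:** We report infeasibility only while waiting, and by lemma 2 these reports are correct. The output $\bar y$ is a convex combination of light points, so it lies in the cube. By lemma 8 the final slacks $1+x_D(\beta_i-\alpha_i\cdot\bar y)$ are positive. Since $x_D\ge1/\delta$, the point $\bar y$ is $\delta$-feasible.

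By lemmas 6 and 9, maintaining the estimates takes time $\tilde O(ndL+(dL)^{O(1)})$. This also pays for updating the sampling tree whenever an estimate changes or a constraint is deleted.

Between consecutive steps the estimates are fixed, and $\tilde W$ lies between $\omega/2$ and $2U$. Each completed wait multiplies $\tilde W$ by at most $1-1/(2q)$. So there are $\tilde O(q)$ waits between steps, and $\tilde O(qT)$ executions of the loop in all. The numbers $q$ and $T$, and the remaining work in each execution, are all $\tilde O((dL)^{O(1)})$. □

The proof does not need the light points to have least norm. It applies to any convex domain $Y$ within the cube, provided that we can find a point of $Y$ satisfying a sample, or determine that there is none, in polynomial time. This lets us treat a high-dimensional threshold version of the smallest circle problem of [14].

**Corollary 2.** *Given $n$ points in the unit ball of $\mathbf R^d$ and a radius $R\le1$, we can process deletions, reporting that no ball of radius $R$ contains the remaining points, until we output a ball of squared radius $R^2+\delta$ that contains them. The time and probability bounds are those of theorem 3.*

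**Proof:** Round $R^2$ up, by at most $\delta/2$, to a number of $O(L)$ bits that is at most one. Let $Y$ consist of the points $(c,t)\in[-1,1]^{d+1}$ with $t\ge\|c\|^2-R^2$. Each input point $p$ gives the linear constraint $(\|p\|^2-2p\cdot c+t)/3\le0$. Samples are solved by minimizing $\|c\|^2-t$ with convex quadratic programming.

If a ball of radius $R$ contains the points, then so does one whose center $c$ is in the unit ball, and $(c,\|c\|^2-R^2)$ is feasible. Conversely, a $(\delta/6)$-feasible point of $Y$ has $\|p-c\|^2\le R^2+\delta/2$ for every remaining $p$. □

## 7 Fixed Objective Function

We now maximize $c\cdot y$ over the live constraints, where $\|c\|_1\le1$.

**Corollary 3.** *In the setting of theorem 3, let $6\delta\le\gamma\le1$. With high probability we can, after each deletion, either correctly report infeasibility, or supply a $\delta$-feasible point $y$ such that no feasible point has value more than $c\cdot y+\gamma$. The total time is $\tilde O((ndL+(dL)^{O(1)})/\gamma)$.*

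**Proof:** We run a monitor until it outputs a point $y$. This point stays $\delta$-feasible under deletions. We then start a new monitor, with the permanent constraint $(c\cdot y'-c\cdot y-\gamma)/3\ge0$ on its variable $y'$. While this monitor reports infeasibility, $y$ is a valid answer. When it outputs a point, the value has increased by at least $\gamma-3\delta\ge\gamma/2$, and we repeat. There are $O(1/\gamma)$ runs. To cover them all in the union bound we add $O(\log(1/\gamma))$ to $\lambda$, and here $\tilde O$ hides powers of this larger $\lambda$. □

One might hope to replace $1/\gamma$ by its logarithm, to allow insertions, or to make the bounds worst case. In the *orthogonal vectors* problem we are given nonzero vectors $\alpha_1,\dots,\alpha_n$ and $\pi_1,\dots,\pi_n$ in $\{0,1\}^d$, and must decide whether some $\alpha_i\cdot\pi_j$ is zero. The orthogonal vectors hypothesis states that no randomized algorithm does this in time $n^{2-\kappa}d^{O(1)}$, for any $\kappa>0$. It follows from the randomized strong exponential time hypothesis [19]. Analogues of parts (b) and (c) below, for packing and covering programs, appear in [3].

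**Theorem 4.** *Assume the orthogonal vectors hypothesis, let $d$ be part of the input, and ignore factors of $(d\log(n/\delta))^{O(1)}$. For no $\kappa>0$ is there*

*(a) an algorithm for the problem of corollary 3 with total time $n\gamma^{\kappa-1}$;*

*(b) an algorithm that distinguishes feasible systems from those with no $\delta$-feasible point, under both insertions and deletions, with preprocessing time $n^{2-\kappa}$ and amortized update time $n^{1-\kappa}$; or*

*(c) a monitor with tolerance $\delta$, preprocessing time $n^{2-\kappa}$, and worst case deletion time $n^{1-\kappa}$.*

**Proof:** We may assume $\kappa<1$. In each case we use variables $p\in[-1,1]^d$ and the constraints $\alpha_i\cdot p\ge1$, divided by $\sqrt{d+1}$.

For (a), we maximize an additional variable $t$. For each $j$ we add a group of $2d$ constraints expressing $\|p-\pi_j\|_\infty\le j-nt$, each divided by $3n$. We delete the groups in order, taking $\gamma=1/(4nd)$ and $\delta=\gamma/6$. Consider the time when groups $j,\dots,n$ remain. The system is feasible, with $p=(1,\dots,1)$ and $t=(j-1)/n$, so the algorithm supplies a point.

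If no $\alpha_i$ is orthogonal to $\pi_j$, then $(\pi_j,j/n)$ is feasible, and the point supplied has $nt\ge j-1/(4d)$. If $\alpha_i\cdot\pi_j=0$, every $\delta$-feasible point satisfies
$$3/4\le\alpha_i\cdot(p-\pi_j)\le d(j-nt+3n\delta),$$
and so has $nt\le j-1/(2d)$. We can thus solve orthogonal vectors with one run on $O(nd)$ constraints.

For (b) and (c), we instead add the constraints $p_k\le0$ for all $k$, and take $\delta=1/(4d)$. To test $\pi_j$, we delete those with $k$ in its support. If no $\alpha_i$ is orthogonal to $\pi_j$, then $\pi_j$ is now feasible. If $\alpha_i$ is orthogonal to it, a $\delta$-feasible point would satisfy $1/2\le\alpha_i\cdot p\le d\delta=1/4$, so there is none. We then restore the system, by insertions in case (b) and by undoing the changes to memory in case (c). This uses $O(nd)$ updates in all. □

## 8 Conclusions

We have shown that watching for feasibility under deletions costs about as much as testing feasibility once. In fixed dimension the two costs agree up to a constant factor. For dense systems with sufficiently many constraints, and with a tolerance, our bound agrees with the static bound up to logarithmic factors.

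Several questions remain. We have not tried to minimize the additive polynomial in theorem 3, and it would be useful to bring it down to that of the static algorithms. The factor $L$ in the leading term matters when exact answers are required, since $\log(1/\delta)$ may then be proportional to $d$; can theorem 1 be made nearly linear? Our randomized monitors do not supply an infeasible subsystem after each deletion, as theorem 2 does, and we do not know whether this is possible in nearly linear time against an adversary who sees it. Finally, for sparse systems, we would like to replace $nd$ by the number of nonzero coefficients.

## References

[1] P.K. Agarwal and J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica* 13 (1995) 325–345.

[2] A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. 61st IEEE Symp. Found. Comput. Sci. (2020).

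[3] S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. ACM-SIAM Symp. Discrete Algorithms (2023); arXiv:2207.07519.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989) 929–965.

[5] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. 65th IEEE Symp. Found. Comput. Sci. (2024).

[6] J. van den Brand, Y.T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. 52nd ACM Symp. Theory of Computing (2020); arXiv:2002.02304.

[7] T.M. Chan. Dynamic geometric data structures via shallow cuttings. *Discrete Comput. Geom.* 64 (2020); arXiv:1903.08387.

[8] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9 (1993) 145–158.

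[9] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21 (1996) 579–597.

[10] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42 (1995) 488–499.

[11] D. Dadush, L.A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Math. Oper. Res.* 45 (2020) 732–754.

[12] S. Dong, Y.T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. 53rd ACM Symp. Theory of Computing (2021).

[13] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Programming* 114 (2008) 101–114.

[14] D. Eppstein. Dynamic three-dimensional linear programming. Tech. Report 91-53, Dept. of Information and Computer Science, Univ. of California, Irvine, 1991.

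[15] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. and Math. Phys.* 20(5) (1980) 223–228.

[16] Y.T. Lee and A. Sidford. Path finding methods for linear programming. 55th IEEE Symp. Found. Comput. Sci. (2014) 424–433.

[17] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31 (1984) 114–127.

[18] M.H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *J. Comput. Syst. Sci.* 23 (1981) 166–204.

[19] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348 (2005) 357–365.
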